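\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\q}{\boldsymbol{q}}

\begin{document}
\title{A Short Convergence Proof for Unbiased Federated Learning\\
with Randomized Client Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server that pays for participation in federated learning (FL) needs to
know how each client's participation probability affects the trained model.
The incentive mechanism of Luo, Feng, Wang, Huang and Tassiulas obtains this
information from a convergence bound for arbitrary independent
probabilities. Their proof sketch builds on an analysis of the averaged
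local model, whose hardest step controls gradients evaluated away from that
average. This paper proves the bound without that step. We follow the
\emph{average of the clients' squared distances} to the global optimum, as
has been done for general convex losses. A training round then reduces to
the textbook inequality for stochastic gradient descent and one use of
convexity, and a scalar induction finishes the argument. The proof is
self-contained, keeps the original assumptions, learning rate and constants,
and covers any number of rounds and local steps. It also shows that the term
involving the clients' optimal losses can be deleted.
\end{abstract}

\section{Introduction}

In federated learning (FL), clients run several steps of stochastic gradient
descent (SGD) on their own data, and a server periodically combines the
results \cite{mcmahan}. Clients are not available in every round, and their
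data are not identically distributed. If client $n$ joins with probability
$q_n$, the server can avoid bias by scaling its update by $1/q_n$, at the
price of extra variance.

The main convergence result of Luo et al.\ \cite[Theorem~1]{luo23}
quantifies this price. It bounds the expected optimality gap after $R$
rounds by
\[
\frac1R\Big(\alpha\sum_{n}\frac{(1-q_n)a_n^2G_n^2}{q_n}+\beta\Big),
\]
where $a_n$ is the data weight of client $n$, $G_n$ bounds its stochastic
gradients, and $\alpha,\beta$ are explicit. Their entire pricing game is
built on this expression.

The proof sketched in \cite{luo23} first treats full participation along the
lines of \cite{li,stich}, and then adds the sampling variance by a further
induction. Most of the work lies in the first stage. It tracks the
\emph{average of the local models}, which moves along gradients taken at $N$
other points. To handle this mismatch, \cite[Lemma~1]{li} combines smoothness
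and convexity estimates at the local models, at their average, and relative
to each client's optimal loss. This raises a first question.

\smallskip\noindent\textbf{Question 1:} \emph{Can a training round be
analyzed without a descent inequality for the averaged model?}\smallskip

The exact statement needs attention as well. The learning rate in
\cite{luo23} is indexed by rounds, whereas that in \cite{li} decreases after
every local step. In addition, the initial distance in \cite{li} carries the
factor $\max\{8L/\mu,E\}$, where $L/\mu$ is the condition number and $E$ is
the number of local steps. The corresponding factor in $\beta$ is only
$8L/\mu$. Hence a second question arises.

\smallskip\noindent\textbf{Question 2:} \emph{Can one short argument give
the stated constants for every $E$, under either way of indexing the
learning rate?}\smallskip

Both answers are positive. The contributions of this paper are the following.
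\begin{itemize}
\item \emph{Elementary Analysis of a Round:} We square the clients' distances
to the optimum first and average them afterwards. Each gradient is then used
at the point where it was computed. Local step $k$ contributes an error
proportional to $2k+1$, and these errors sum to $E^2$.
\item \emph{One Induction with the Original Constants:} Both learning rate
schedules lead to the same scalar recursion, whose induction step takes one
line.
\item \emph{Sharper Bound:} The clients' optimal losses never enter, so the
corresponding term of $\beta$ disappears. If the rate decreases after every
local step, the coefficient $\alpha$ also improves by a factor of $E$.
\end{itemize}

\section{Related Works}

The averaged-model analysis was developed for local SGD by Stich
\cite{stich}, and extended to non-i.i.d.\ data and client sampling by Li et
al.\ \cite{li}. The bounds of \cite{luo22,luo23} follow this route, and it is
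the only one we know for the theorem in question. A second approach treats a
round as one perturbed gradient step \cite{scaffold,chen}. It dispenses with
bounded gradients, but requires the total step of a round to be $O(1/L)$.
Under the schedule of \cite{luo23}, this total can be as large as $E/(4L)$.

The closest work in method is that of Rahimi and Kalogerias
\cite{rahimi25,rahimi26}. They apply the SGD inequality client by client,
compare loss values by Lipschitz continuity, and use Jensen's inequality at
aggregation. This gives an $O(1/\sqrt R)$ rate for the time-averaged model,
with convex losses on a compact set and a participation-weighted objective.
Patel et al.\ \cite[Appendix~E]{patel} also use the average client distance
as a potential, for a time-averaged model under bounded heterogeneity.
\emph{The potential is therefore not new.} What we add is a round estimate
that needs only second moments along the run, and an induction that turns it
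into the last-iterate bound of \cite{luo23} with its constants.

Several smaller ideas are also borrowed. Referring loss values back to the
start of a cycle, so that the errors form a perfect square, comes from the
incremental subgradient analysis of Nedi\'c and Bertsekas \cite{nedic}. The
variance identity for independent sampling appears in \cite{chen}. The $1/t$
induction and the use of the gradient bound to control the initial distance
are standard for SGD \cite{rakhlin}. We prove each of these in the form
needed, and quote only textbook inequalities for convex functions.

Section~III describes the training procedure. Section~IV states two lemmas
and the convergence theorem, and Section~V concludes. The Appendix contains
the complete proofs.

\section{Federated Learning Model}

\subsection{FL with Independent Participation}

There are $N$ clients with losses $F_n:\mathbb R^d\to\mathbb R$ and weights
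$a_n\ge0$, where $\sum_n a_n=1$. The global loss $F=\sum_n a_nF_n$ has
minimizer $\w^*$ and minimum $F^*$. Training starts from a fixed model
$\w^0$. In round $r=0,\dots,R-1$, client $n$ performs $E\ge1$ steps
\begin{equation}\label{local}
\w_{n,0}=\w^r,\qquad
\w_{n,k+1}=\w_{n,k}-\eta_{r,k}\,\g_{n,k}\quad(0\le k<E),
\end{equation}
where $\g_{n,k}$ is a stochastic gradient of $F_n$ at $\w_{n,k}$. We suppress
the round index on local quantities. As in \cite{li}, we define
\eqref{local} for absent clients too; their results are simply not used.

Let $\xi_n\in\{0,1\}$ indicate whether client $n$ joins the round, with
$\Pr(\xi_n=1)=q_n\in(0,1]$. The indicators are independent of each other, of
earlier rounds, and of the mini-batches. The server applies the rule of
\cite{luo23},
\begin{equation}\label{agg}
\w^{r+1}=\w^r+\sum_n\frac{a_n\xi_n}{q_n}\,(\w_{n,E}-\w^r).
\end{equation}
If every $q_n$ equals $1$, the result is
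$\overline\w^{r+1}:=\sum_na_n\w_{n,E}$.

\subsection{Learning Rate Schedules}

For the constants $L\ge\mu>0$ of Assumption~\ref{a1} below, put
\[
\gamma=\max\{8L/\mu,\,E\},\qquad
\eta_j=\frac{2}{\mu(\gamma+j)}=\frac{2}{\max\{8L,\mu E\}+\mu j}.
\]
The \emph{per-round schedule} $\eta_{r,k}=\eta_r$ is the one stated in
\cite{luo23}. The \emph{per-step schedule} $\eta_{r,k}=\eta_{rE+k}$ follows
the convention of \cite{li}. Under both,
\begin{equation}\label{small}
\eta_{r,k}\le\eta_{r,0}\le\frac1{4L}\le\frac1{4\mu}.
\end{equation}

\section{Convergence Analysis via Client Distances}

\subsection{Assumptions and Notation}

We work under the three assumptions of \cite{luo23}.

\begin{assumption}\label{a1}
Every $F_n$ is $\mu$-strongly convex and $L$-smooth.
\end{assumption}

\begin{assumption}\label{a2}
Given the earlier rounds and earlier local steps, the clients draw their
gradients $\g_{n,k}$ independently, with means $\nabla F_n(\w_{n,k})$ and
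variances at most $\sigma_n^2$.
\end{assumption}

\begin{assumption}\label{a3}
At every step of the run, $\Ex\|\g_{n,k}\|^2\le G_n^2$.
\end{assumption}

Independence of different clients' mini-batches is implicit in
\cite{luo23}, and we use it only when $E=1$. Assumption~\ref{a3} is imposed
along the run, as in \cite{li}, because no strongly convex function has a
bounded gradient on all of $\mathbb R^d$. We write
\[
\Delta_r=\Ex\|\w^r-\w^*\|^2,\qquad
V=\sum_n\frac{(1-q_n)a_n^2G_n^2}{q_n},\qquad
G^2=\sum_na_nG_n^2,\qquad
\sigma^2=\sum_na_n^2\sigma_n^2 .
\]

Assumption~\ref{a1} enters through the following standard inequalities
\cite[Section~2.1]{nesterov}, valid for all $\w$:
\begin{gather}
\langle\nabla f(\w),\w-\w^*\rangle\ge f(\w)-f(\w^*)+\tfrac\mu2\|\w-\w^*\|^2
\quad\text{for } f\in\{F,F_1,\dots,F_N\},\label{sc}\\
\mu^2\|\w-\w^*\|^2\le\|\nabla F(\w)\|^2\le2L\,(F(\w)-F^*)
\le L^2\|\w-\w^*\|^2.\label{chain}
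\end{gather}
Assumption~\ref{a3} has two immediate consequences:
\begin{equation}\label{moments}
\Ex\|\nabla F_n(\w^r)\|^2\le G_n^2,\qquad
\Ex\|\w_{n,k}-\w^r\|^2\le(k\,\eta_{r,0}\,G_n)^2 .
\end{equation}
The first is Jensen's inequality applied to $\g_{n,0}$. The second is the
triangle inequality in mean square, applied to the first $k$ steps of
\eqref{local}.

\subsection{Bounded Error in One Round}

Fix a round $r$, and abbreviate $\eta=\eta_{r,0}$ and
$\rho=\prod_{k=0}^{E-1}(1-\mu\eta_{r,k})$.

\begin{lemma}[Cost of Random Participation]\label{sampling}
$\Delta_{r+1}\le\Ex\|\overline\w^{r+1}-\w^*\|^2+\eta^2E^2V$.
\end{lemma}
\begin{proof}See Appendix~A.\end{proof}

\begin{lemma}[Progress of Local Training]\label{progress}
Let $H=G^2$ if $E\ge2$, and $H=\sigma^2$ if $E=1$. Then
\[
\Ex\|\overline\w^{r+1}-\w^*\|^2\le\rho\,\Delta_r+\eta^2E^2H .
\]
\end{lemma}
\begin{proof}See Appendix~B.\end{proof}

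\textbf{Remark:} An individual client may move away from $\w^*$, because its
own loss can be lower than $F_n(\w^*)$. At the common starting point,
however, the weighted sum of these deficits is $F^*-F(\w^r)\le0$. By
convexity, $k$ local steps raise its expectation by at most $k\eta G^2$. This
observation is all that the proof needs about non-i.i.d.\ data.

\subsection{Main Convergence Result}

\begin{theorem}[Convergence for Any Participation Levels]\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold. For every $\q\in(0,1]^N$, all
$E,R\ge1$, and either schedule,
\begin{equation}\label{bound}
\Ex[F(\w^R)]-F^*\le\frac1R\Big(\alpha\sum_{n=1}^N
\frac{(1-q_n)a_n^2G_n^2}{q_n}+\beta_0\Big),
\end{equation}
where
\[
\alpha=\frac{8LE}{\mu^2},\qquad
\beta_0=\frac{2L}{\mu^2E}A_0+\frac{4L^2}{\mu E}\|\w^0-\w^*\|^2,\qquad
A_0=\sigma^2+8(E-1)^2G^2 .
\]
\end{theorem}
\begin{proof}See Appendix~C.\end{proof}

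\begin{corollary}[Improvement under Per-Step Decay]\label{cor}
Under the per-step schedule, we also have
\[
\Ex[F(\w^R)]-F^*\le\frac1R\Big(\frac\alpha E\,V+\frac{2LA_0}{\mu^2E^2}\Big)
+\frac{L\gamma^2}{2E^2R^2}\|\w^0-\w^*\|^2 .
\]
\end{corollary}
\begin{proof}See Appendix~D.\end{proof}

Three comments relate these results to \cite{luo23}.
\begin{itemize}
\item \emph{(Full strength)} Theorem~1 of \cite{luo23} is \eqref{bound} with
$\beta_0$ replaced by $\beta=\beta_0+12L^2\Gamma/(\mu^2E)$, where
$\Gamma=F^*-\sum_na_n\min F_n$. Since
$\Gamma=\sum_na_n(F_n(\w^*)-\min F_n)\ge0$, that theorem follows.
\item \emph{(Steps removed)} The proof has no descent lemma for the averaged
model during local training, no comparison with the clients' optimal losses,
and no separate theorem for full participation. For $E\ge2$, it does not use
the variance bounds, and it uses smoothness only in the last line, to pass
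from distance to loss.
\item \emph{(Pricing)} The part of \eqref{bound} that depends on $\q$ is
unchanged. Replacing $\beta$ by $\beta_0$ shifts the utilities in the game of
\cite{luo23} by constants, and so leaves its equilibria the same.
\end{itemize}

\section{Conclusion and Future Work}

We gave a short proof of the convergence bound for unbiased FL with
randomized participation. It consists of a variance identity, the SGD
inequality averaged over clients, and one induction. Like the original
theorem, it takes the second moments $G_n^2$ along the run as given. These
can themselves depend on $\q$, so an equally short bound in terms of
gradients at $\w^*$ alone would be useful for mechanism design.

\appendix

\subsection{Proof of Lemma~\ref{sampling}}

By \eqref{agg},
\[
\w^{r+1}-\w^*=(\overline\w^{r+1}-\w^*)
+\sum_na_n\Big(\frac{\xi_n}{q_n}-1\Big)(\w_{n,E}-\w^r).
\]
Given $\w^r$ and all local models, the factors $\xi_n/q_n-1$ are independent,
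with mean zero and variance $(1-q_n)/q_n$. All cross terms therefore vanish
in expectation, and
\[
\Delta_{r+1}=\Ex\|\overline\w^{r+1}-\w^*\|^2
+\sum_na_n^2\,\frac{1-q_n}{q_n}\,\Ex\|\w_{n,E}-\w^r\|^2 .
\]
By \eqref{moments}, the last sum is at most $\eta^2E^2V$. \qed

\subsection{Proof of Lemma~\ref{progress}}

Suppose $E\ge2$. Expanding the square in \eqref{local}, and using
unbiasedness, \eqref{sc} and Assumption~\ref{a3}, gives the usual SGD
inequality
\begin{equation}\label{sgd}
\Ex\|\w_{n,k+1}-\w^*\|^2\le(1-\mu\eta_{r,k})\,\Ex\|\w_{n,k}-\w^*\|^2
+2\eta_{r,k}\,\Ex[F_n(\w^*)-F_n(\w_{n,k})]+\eta^2G_n^2 .
\end{equation}
Optimality of $\w^*$ for $F$, convexity of $F_n$, and the Cauchy--Schwarz
inequality with \eqref{moments} give, in turn,
\begin{align*}
\sum_na_n\Ex[F_n(\w^*)-F_n(\w_{n,k})]
&\le\sum_na_n\Ex[F_n(\w^r)-F_n(\w_{n,k})]\\
&\le\sum_na_n\Ex\langle\nabla F_n(\w^r),\,\w^r-\w_{n,k}\rangle
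\le k\eta G^2 .
\end{align*}
Let $D_k=\sum_na_n\Ex\|\w_{n,k}-\w^*\|^2$, so that $D_0=\Delta_r$. Averaging
\eqref{sgd} with weights $a_n$ yields
\[
D_{k+1}\le(1-\mu\eta_{r,k})D_k+(2k+1)\eta^2G^2 .
\]
The factors $1-\mu\eta_{r,k}$ lie in $[0,1]$ by \eqref{small}, and
$\sum_{k<E}(2k+1)=E^2$. With Jensen's inequality, we conclude that
\[
\Ex\|\overline\w^{r+1}-\w^*\|^2\le D_E\le\rho\,\Delta_r+\eta^2E^2G^2 .
\]

If $E=1$, then $\overline\w^{r+1}=\w^r-\eta\sum_na_n\g_{n,0}$ is an ordinary
SGD step on $F$, with gradient variance at most $\sigma^2$. The same
expansion gives
\[
\Ex\|\overline\w^{r+1}-\w^*\|^2\le(1-\mu\eta)\Delta_r+\eta^2\sigma^2
+\Ex\big[\eta^2\|\nabla F(\w^r)\|^2-2\eta(F(\w^r)-F^*)\big].
\]
The bracket is nonpositive by \eqref{chain} and $\eta L\le1$. \qed

\subsection{Proof of Theorem~\ref{main}}

Put $t_r=\gamma-1+rE$ and $K_0=4(4E^2V+A_0)/\mu^2$. For a fixed round $r$,
let $b=\gamma-1+r$ under the per-round schedule, and $b=t_r$ under the
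per-step schedule. In both cases
\begin{equation}\label{sandwich}
b\le t_r\le Eb,\qquad
\frac{2}{b+k+1}\le\mu\eta_{r,k}\le\mu\eta=\frac{2}{b+1}.
\end{equation}

\emph{The recursion.} Since $1-2x\le(1-x)^2$,
\[
\rho\le\prod_{k=0}^{E-1}\Big(\frac{b+k}{b+k+1}\Big)^2
=\Big(\frac{b}{b+E}\Big)^2 .
\]
Let $\lambda=(b+E)/(b+1)$, so that $\lambda\le1+(E-1)/\gamma\le2$. We check
that $\lambda^2E^2H\le A_0$. For $E=1$, both sides equal $\sigma^2$. For
$E\ge2$, the bound $\gamma\ge\max\{8,E\}$ shows that
\[
\frac{\lambda E}{E-1}\le\frac{E}{E-1}+\frac E\gamma\le\frac52<\sqrt8,
\]
because the sum is at most $2+\frac14$ when $E=2$, and at most $\frac32+1$
when $E\ge3$. Combining Lemmas~\ref{sampling} and~\ref{progress} now gives
\begin{equation}\label{rec}
(b+E)^2\Delta_{r+1}\le b^2\Delta_r+\frac{4}{\mu^2}\lambda^2E^2(V+H)
\le b^2\Delta_r+K_0 .
\end{equation}

\emph{The induction.} Let $K=K_0+(8L/\mu)\Delta_0$. We claim that
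$\Delta_r\le K/t_r$ for $0\le r\le R$. By \eqref{chain}, Jensen's inequality
and \eqref{moments}, we have $\mu^2\Delta_0\le\|\nabla F(\w^0)\|^2\le G^2$.
Since $(E-1)G^2\le A_0$, it follows that
\[
t_0\Delta_0\le\frac{8L}{\mu}\Delta_0+(E-1)\Delta_0
\le\frac{8L}{\mu}\Delta_0+\frac{A_0}{\mu^2}\le K .
\]
If the claim holds for $r$, then \eqref{rec}, $t_r\le Eb$ and $b\le t_r$
give, in turn,
\[
\Delta_{r+1}\le\frac K{t_r}\cdot\frac{b^2+t_r}{(b+E)^2}
\le\frac K{t_r}\cdot\frac{b}{b+E}
\le\frac{K}{t_r+E}=\frac{K}{t_{r+1}} .
\]
This proves the claim. Finally, \eqref{chain} and $t_R\ge ER$ yield
\[
\Ex[F(\w^R)]-F^*\le\frac L2\Delta_R\le\frac{LK}{2ER}
=\frac{\alpha V+\beta_0}{R},
\]
which is \eqref{bound}. \qed

\subsection{Proof of Corollary~\ref{cor}}

Here $b=t_r$ and $b+E=t_{r+1}$, so \eqref{rec} telescopes to
$t_R^2\Delta_R\le t_0^2\Delta_0+RK_0$. Multiply by $L/(2t_R^2)$, and use
\eqref{chain}, $t_0\le\gamma$ and $t_R\ge ER$. \qed

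\begin{thebibliography}{13}

\bibitem{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y~Arcas,
``Communication-efficient learning of deep networks from decentralized
data,'' in \emph{Proc.\ AISTATS}, 2017.

\bibitem{luo23}
B.~Luo, Y.~Feng, S.~Wang, J.~Huang, and L.~Tassiulas, ``Incentive mechanism
design for unbiased federated learning with randomized client
participation,'' arXiv:2304.07981, 2023.

\bibitem{li}
X.~Li, K.~Huang, W.~Yang, S.~Wang, and Z.~Zhang, ``On the convergence of
FedAvg on non-IID data,'' in \emph{Proc.\ ICLR}, 2020, arXiv:1907.02189.

\bibitem{stich}
S.~U. Stich, ``Local SGD converges fast and communicates little,'' in
\emph{Proc.\ ICLR}, 2019, arXiv:1805.09767.

\bibitem{luo22}
B.~Luo, W.~Xiao, S.~Wang, J.~Huang, and L.~Tassiulas, ``Tackling system and
statistical heterogeneity for federated learning with adaptive client
sampling,'' in \emph{Proc.\ IEEE INFOCOM}, 2022, arXiv:2112.11256.

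\bibitem{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T.
Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated
learning,'' in \emph{Proc.\ ICML}, 2020.

\bibitem{chen}
W.~Chen, S.~Horv\'ath, and P.~Richt\'arik, ``Optimal client sampling for
federated learning,'' \emph{Transactions on Machine Learning Research},
2022, arXiv:2010.13723.

\bibitem{rahimi25}
H.~Rahimi and D.~Kalogerias, ``Convergence of agnostic federated
averaging,'' arXiv:2507.10325, 2025.

\bibitem{rahimi26}
H.~Rahimi and D.~Kalogerias, ``FedeRage: Provably convergent agnostic
federated learning under general client drift,'' arXiv:2609.21057, 2026.

\bibitem{patel}
K.~K. Patel, R.~Islamov, S.~U. Stich, A.~Lucchi, E.~Gorbunov, and L.~Wang,
``What's in a smoothness constant? Tighter rates for local SGD with bounded
second-order heterogeneity,'' arXiv:2607.14731, 2026.

\bibitem{nedic}
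A.~Nedi\'c and D.~P. Bertsekas, ``Incremental subgradient methods for
nondifferentiable optimization,'' \emph{SIAM Journal on Optimization},
vol.~12, no.~1, pp.~109--138, 2001.

\bibitem{rakhlin}
A.~Rakhlin, O.~Shamir, and K.~Sridharan, ``Making gradient descent optimal
for strongly convex stochastic optimization,'' in \emph{Proc.\ ICML}, 2012.

\bibitem{nesterov}
Y.~Nesterov, \emph{Lectures on Convex Optimization}, 2nd~ed. Springer, 2018.

\end{thebibliography}
\end{document}
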